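\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof that not all simplicial polytopes are weakly vertex-decomposable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
De Loera and Klee showed that the polars of certain two-row transportation polytopes are not weakly vertex-decomposable. We give a one-paragraph proof, with no case analysis, for the polytopes with column sums $2$ and row sums $2p+1$ and $2q+1$, where $p,q\geq 2$. These include all of their examples. The same argument rules out weak $k$-decomposability when $p,q\geq 3k+2$. It thus gives simplicial $d$-polytopes that are not weakly $k$-decomposable for every $d\geq 6k+4$, where the bound of H\"ahnle, Klee, and Pilaud requires $d$ of order $k^2$.
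\end{abstract}

\section{Introduction}

The diameter of a polytope limits how quickly the simplex method can reach an optimal vertex. In its polar form, the Hirsch conjecture predicted that the facet-ridge graph of a simplicial $d$-polytope with $n$ vertices has diameter at most $n-d$. Santos \cite{Santos} disproved it in 2010.

Thirty years earlier, Provan and Billera \cite{PB} had proposed bounding diameters by taking a complex apart one small face at a time. Their vertex-decomposable complexes satisfy the Hirsch bound, but a polytope of Lockeberg shows that this class does not contain all simplicial polytopes (see \cite[Proposition 6.3]{KK}). The larger class of \emph{weakly} vertex-decomposable complexes still has linear diameter. De Loera and Klee \cite[Theorems 3.1 and 3.2]{DLK} proved that it too misses some simplicial polytopes, namely the polars of certain $2\times(d+1)$ transportation polytopes with $d\geq5$. Their journal version also covers $d=4$. All these examples belong to a family $\Delta(p,q)$ of dimension $d=p+q$. Santos' survey \cite[Section 4.4]{Survey} presents a proof for all $p,q\geq2$, and H\"ahnle, Klee, and Pilaud \cite[Theorem 11]{HKP} showed that $\Delta(p,q)$ is not weakly $k$-decomposable when $p,q\geq (k+3)^2/4$.

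This note gives a simpler proof of the theorem of De Loera and Klee. We take three shed vertices, place zeros in columns that avoid all three, and observe that a row sum overflows. Several ingredients are borrowed. The pigeonhole principle is applied to the first three shed vertices in \cite{DLK} and \cite{Survey}. The description of the polytopes as sections of a cube appears in \cite[Remark 10]{HKP} and \cite{Survey}. The closest precedent for our argument is the end of the proof in \cite{HKP}, which also uses purity to extend a face lying in one row.

The simplification lies in choosing that face directly, so that it avoids everything at once. The proof in \cite{DLK} splits the shedding orders into two cases, writes down a ridge and the two facets containing it, and finds a surviving facet in each case. We need none of these steps. We also do without the corank functions and the Helly-type lemma of \cite{HKP}, whose bound does not reach the five-dimensional example. As a by-product, their quadratic bound can be replaced by a linear one.

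Section~\ref{background} recalls weak decomposability and describes the polytopes. Section~\ref{main} proves that $\Delta(p,q)$ is not weakly vertex-decomposable for $p,q\geq2$ (Theorem~\ref{wvd}), and then that it is not weakly $k$-decomposable for $p,q\geq3k+2$ (Theorem~\ref{wkd}). The proofs use only basic facts on faces and polarity of polytopes \cite{Ziegler}.

\section{Definitions and background}\label{background}

\subsection{Weak $k$-decomposability}

A simplicial complex $\Delta$ is \textbf{pure} of dimension $d-1$ if each of its maximal faces, or \textbf{facets}, has $d$ elements. The \textbf{deletion} $\Delta-\tau$ consists of the faces of $\Delta$ that do not contain the face $\tau$.

\begin{definition}[{\cite[Definition 4.2.1]{PB}}]
A pure $(d-1)$-dimensional complex $\Delta$ is \textbf{weakly $k$-decomposable} if it can be reduced to a single simplex by successively deleting faces $\tau_1,\ldots,\tau_t$, each with at most $k+1$ elements, so that the complex is pure of dimension $d-1$ after every step.
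\end{definition}

We say that the faces $\tau_i$ are \textbf{shed}. They are necessarily nonempty. When $k=0$ we call $\Delta$ \textbf{weakly vertex-decomposable}, or \emph{wvd}. The definition will be used in the following form:
\begin{itemize}
\item[$(*)$] if a face of $\Delta$ contains none of $\tau_1,\ldots,\tau_s$, then it lies in a facet of $\Delta$ that contains none of $\tau_1,\ldots,\tau_s$.
\end{itemize}

\subsection{Two-row transportation polytopes}

Fix integers $p,q\geq1$ and put $d=p+q$. Let $P(p,q)$ be the \textbf{transportation polytope} of nonnegative $2\times(d+1)$ matrices $(x_{i,j})$ in which the top row sums to $2p+1$, the bottom row sums to $2q+1$, and each column sums to $2$. We call these matrices \textbf{tables} and their positions $(i,j)$ \textbf{cells}. The next lemma is standard, and we prove it for completeness.

\begin{lemma}\label{slice}
$P(p,q)$ is a simple $d$-polytope with one facet $\{x_{i,j}=0\}$ for each cell. Its vertices are the tables whose top row consists of $p$ twos, a single one, and $q$ zeros, in any order.
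\end{lemma}

\begin{proof}
The top row identifies $P(p,q)$ with the section of the cube $[0,2]^{d+1}$ by the hyperplane $\sum_j x_{1,j}=2p+1$, and the equations $x_{i,j}=0$ define the facets of the cube. By parity the hyperplane contains no vertex of the cube, so it crosses the relative interior of every face that it meets. Hence the vertices and facets of $P(p,q)$ are the nonempty sections of the edges and facets of the cube. The edges give the listed tables. Each of these has exactly $d$ zeros, and each cell is zero in at least one of them.
\end{proof}

Let $\Delta(p,q)$ be the boundary complex of the simplicial polytope polar to $P(p,q)$. Its vertices are the $2d+2$ cells, and its facets are the zero sets of the vertex tables. In particular, vertex tables are integral, and any $p$ cells of the bottom row form a face. Exchanging the two rows exchanges $p$ and $q$.

\section{Non-wvd simplicial polytopes}\label{main}

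The polytopes $\Delta_{2m}$ and $\Delta_{2m-1}$ of \cite[Theorems 3.1 and 3.2]{DLK}, defined for $m\geq3$, have boundary complexes $\Delta(m,m)$ and $\Delta(m-1,m)$. The following statement therefore contains both theorems.

\begin{theorem}\label{wvd}
If $p,q\geq2$, then $\Delta(p,q)$ is not weakly vertex-decomposable.
\end{theorem}

\begin{proof}
Suppose it is. Only $d$ of the $2d+2$ cells remain at the end, so we may consider the set $Z$ of the first three cells shed. Two of them share a row, say the top row. At least $d-2\geq p$ columns contain no cell of $Z$; let $B$ be the face formed by the bottom cells of $p$ such columns. By $(*)$, some vertex table is zero on $B$ and nonzero at every cell of $Z$. Its top row has $p$ twos above $B$ and positive integers in two cells of $Z$. This row sums to at least $2p+2$, but its sum must be $2p+1$.
\end{proof}

Up to the order of the columns, the impossible table looks as follows.
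\[
\begin{array}{|c|c|c|c|c|c|l}
\cline{1-6}
\geq1 & \geq1 & \quad\cdots\quad & 2 & \cdots & 2 & \ 2p+1\\ \cline{1-6}
 & & \cdots & 0 & \cdots & 0 & \ 2q+1\\ \cline{1-6}
\end{array}
\]

This completes the proof of the theorem of De Loera and Klee. The argument also works when larger faces are shed, once the three cells are replaced by three suitable faces.

\begin{theorem}\label{wkd}
If $k\geq0$ and $p,q\geq3k+2$, then $\Delta(p,q)$ is not weakly $k$-decomposable.
\end{theorem}

\begin{proof}
Suppose that shedding $\tau_1,\ldots,\tau_t$ is a weak $k$-decomposition. The final simplex omits $p+1\geq2$ top cells, and a cell disappears only when it is shed as a singleton. So there is a smallest $s$ such that $\tau_1,\ldots,\tau_s$ include two disjoint faces $\alpha,\beta$ contained in the same row, say the top row. By minimality, $\tau_s$ is one of these two, and the faces among $\tau_1,\ldots,\tau_s$ that are contained in the bottom row intersect pairwise. Let $\gamma$ be one of these bottom faces, or $\gamma=\emptyset$ if there are none.

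The set $Z=\alpha\cup\beta\cup\gamma$ has at most $3k+3\leq q+1$ cells, so at least $p$ columns contain no cell of $Z$. Let $B$ be the face formed by the bottom cells of $p$ such columns. Then $B$ contains none of $\tau_1,\ldots,\tau_s$, since those contained in the bottom row all meet $\gamma$. By $(*)$, some vertex table is zero on $B$, nonzero at a cell of $\alpha$, and nonzero at a cell of $\beta$. Once more its top row sums to at least $2p+2$, a contradiction.
\end{proof}

Taking $p=\lfloor d/2\rfloor$ and $q=\lceil d/2\rceil$ gives a simplicial $d$-polytope that is not weakly $k$-decomposable whenever $d\geq6k+4$. The condition $p,q\geq(k+3)^2/4$ of \cite{HKP} remains slightly better for $1\leq k\leq5$, while ours is better for $k=0$ and for all $k\geq6$. We do not claim that the constant $6$ is optimal. The linear order of growth is optimal, however: the boundary of a simplicial $d$-polytope is shellable \cite{BM}, and is therefore weakly $(d-1)$-decomposable \cite{PB}.

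\end{document}
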